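\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\seqbin}{\textnormal{\textsc{seq\_bin}}}
\DeclareMathOperator{\hull}{hull}

\title{Generalized Arc-Consistency for SEQ\_BIN\\
in Time Near-Linear in the Length of the Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-constraint \seqbin$(N,X,C,B)$ imposes a binary constraint $B$ along a sequence of $n$ variables, with domains of size at most $d$, and counts the stretches of a binary constraint $C$. Petit, Beldiceanu and Lorca enforce generalized arc-consistency (GAC) in $O(nd^2)$ time when $B$ is monotonic and the instance is counting-continuous. Katsirelos, Narodytska and Walsh remove the second condition, but for another notion of monotonicity, which excludes `$\leq$'; their bound for general instances is $O(n^2d^2)$. We enforce GAC in $O(nd^2\log(nd)+nd\log^2 n)$ time for every $C$, provided that the sets of supports of $B$ are nested. This covers both notions of monotonicity. With no condition on $B$ or $C$, fast matrix multiplication gives GAC in $O(nd^2\min(n,d)^{1/4+\varepsilon}\log^{O(1)}n)$ time for every fixed $\varepsilon>0$. Both algorithms are deterministic.
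\end{abstract}

\section{Introduction}

A counting constraint ties a variable $N$ to the number of occurrences of some pattern in a sequence of variables $X$. Petit, Beldiceanu and Lorca~\cite{PBL} gathered several such constraints, among them \textsc{Change}, \textsc{Smooth} and \textsc{Increasing\_Nvalue}, in the meta-constraint \seqbin$(N,X,C,B)$. It requires that consecutive variables satisfy $B$, and that $N-1$ consecutive pairs violate $C$.

Let $n$ be the length of $X$ and $d$ the largest size of a domain in $X$. The main result of~\cite{PBL} is an $O(nd^2)$ algorithm that enforces generalized arc-consistency (GAC) under two conditions. First, $B$ is monotonic. Second, the instance is \emph{counting-continuous}: changing one variable changes the count by at most one. Katsirelos, Narodytska and Walsh~\cite{KNW} reach the same complexity for every $C$, under a different notion of monotonicity that `$\leq$' does not satisfy. As far as we know, the best published bound for an arbitrary $B$, and even for an arbitrary $C$ with $B$ monotonic in the sense of~\cite{PBL}, is the $O(n^2d^2)$ bound of dynamic programming~\cite{KNW}.

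This paper removes the two conditions in turn. Call $B$ \emph{nested} if the sets of supports of the values of each variable are totally ordered by inclusion. Both notions of monotonicity imply this. The following results hold for every $C$ and every domain of $N$.
\begin{itemize}
\item If $B$ is nested, GAC can be enforced in $O(nd^2\log(nd)+nd\log^2 n)$ time (Theorem~\ref{thm:nested}). Deciding feasibility and filtering $N$ take only $O(nd^2)$ time (Proposition~\ref{prop:feas}).
\item If $B$ is arbitrary, GAC can be enforced in $O(nd^2\min(n,d)^{\omega-2+\varepsilon}\log^{O(1)}n)$ time for every fixed $\varepsilon>0$, where $\omega\le 9/4$ is the exponent of matrix multiplication (Theorem~\ref{thm:general}).
\end{itemize}
Most of the paper is devoted to the first result. The earlier algorithms describe the possible counts of a prefix by a constant number of integers. This fails for a monotonic $B$, since these counts can encode an arbitrary string of $\Omega(n)$ bits. We show that the irregular part of the counts can be stored in short windows, each shared by many variables.

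Section~\ref{sec:background} fixes the notation and the model of computation. Section~\ref{sec:seqbin} recalls \seqbin{} and its graph. Section~\ref{sec:consistency} characterizes feasibility and GAC for a nested $B$. Section~\ref{sec:algos} gives the two algorithms, followed by reductions that limit further improvements. Section~\ref{sec:related} compares with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Each variable $x$ has a finite domain $D(x)$. An \emph{instantiation} gives each variable a value of its domain. A value is \emph{GAC} for a constraint if it occurs in an instantiation that satisfies the constraint. \emph{Enforcing GAC} means removing exactly the values that are not GAC. We write $v\,B\,w$ when the pair $(v,w)$ satisfies the binary constraint $B$.

All intervals are intervals of integers. For sets of integers $U$ and $Z$, we let $U\pm Z=\{u\pm z: u\in U,\ z\in Z\}$, and we identify an integer with a singleton. Two sets \emph{meet} if they intersect.

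We assume $n,d\ge2$ and use a word RAM with words of $\Theta(\log(nd))$ bits. Evaluating $B$ or $C$ on a pair, and testing membership in $D(N)$, take constant time. We use three known tools.
\begin{itemize}
\item The sum of two subsets of $[0,L]$, also called their Boolean convolution, can be computed in $O(L\log(2L))$ time by the fast Fourier transform.
\item Two integers of $b$ bits can be multiplied in $O(b\log^{O(1)}b)$ time~\cite{SS}.
\item For every fixed $\varepsilon>0$, a recursive bilinear algorithm multiplies two $r\times r$ integer matrices with $O(r^{\omega+\varepsilon})$ arithmetic operations, and $\omega\le9/4$~\cite{OpenAI,Pass}. If the entries have $b$ bits, the intermediate integers have $O(b+\log r)$ bits.
\end{itemize}
The last two tools are used only for an arbitrary $B$.

\section{The SEQ\_BIN Meta-Constraint}\label{sec:seqbin}

A \emph{$C$-stretch} of an instantiated sequence is a maximal block of consecutive variables in which all consecutive pairs satisfy $C$.

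\begin{definition}[\cite{PBL}]
Let $X=[x_0,\ldots,x_{n-1}]$. An instantiation satisfies \seqbin$(N,X,C,B)$ when $x_t\,B\,x_{t+1}$ holds for all $t\in[0,n-2]$ and the value of $N$ is the number of $C$-stretches.
\end{definition}

As in~\cite{KNW}, we work on a layered graph. Layer $V_t$ has one vertex for each value of $D(x_t)$. For $u\in V_t$ and $w\in V_{t+1}$, let $c(u,w)=0$ if $u\,C\,w$, and $c(u,w)=1$ otherwise. The pair $(u,w)$ is an \emph{arc}, of cost $c(u,w)$, if $u\,B\,w$. The sets of successors and predecessors of $v$ are $\Gamma^+(v)$ and $\Gamma^-(v)$. A path is \emph{full} if it goes from $V_0$ to $V_{n-1}$.

The number of $C$-stretches of a full path is its cost plus one. The solutions are therefore the full paths whose cost belongs to
\[
K=\{k\in[0,n-1] : k+1\in D(N)\}.
\]
Two scans, in $O(nd^2)$ time, remove the vertices that lie on no full path (the values that are not $B$-coherent, in the terms of~\cite{PBL}). If nothing remains, the constraint fails. From now on, we assume that every vertex lies on a full path.

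\section{Consistency of SEQ\_BIN}\label{sec:consistency}

We first attach to each set of costs a summary of constant size, its hull. We then introduce nested constraints, and identify situations in which the hull is exact. These lead to a feasibility condition and to a filtering condition.

\subsection{Computing the Extreme Numbers of $C$-stretches}

\begin{notation}
$P(v)$ is the set of costs of the paths from $V_0$ to $v$, and $S(v)$ is the set of costs of the paths from $v$ to $V_{n-1}$. $M(u,v)$ is the set of costs of the paths from $u$ to $v$, so that $M(v,v)=\{0\}$. $T$ is the set of costs of the full paths.
\end{notation}

A vertex $v$ is GAC if and only if $P(v)+S(v)$ meets $K$. A value $k+1$ of $N$ is GAC if and only if $k\in T$.

\begin{definition}
A \emph{zipper}~\cite{KNW} is a nonempty set of the form $\{a,a+2,\ldots,b\}$, possibly a singleton. Let $U$ be a finite set of integers.
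\begin{itemize}
\item $U$ is \emph{mixed} if it has an even element and an odd element.
\item $U$ is \emph{dense} if it is nonempty and its successive elements differ by at most $2$.
\item $\hull(U)$ is the union, over the parities present in $U$, of the zipper that goes from the least to the greatest element of $U$ of that parity.
\item $U$ is \emph{parity-convex} if $U=\hull(U)$.
\end{itemize}
\end{definition}

A sum of two zippers is a zipper. A dense set that is not mixed is a zipper, and a dense mixed set contains two consecutive integers.

A hull is stored as at most four integers. The hulls of $U\cup Z$ and $U\pm Z$ follow in constant time from those of $U$ and $Z$. We have $P(v)=\{0\}$ on $V_0$, and $P(v)=\bigcup_{u\in\Gamma^-(v)}(P(u)+c(u,v))$ elsewhere. Hence the hulls of all the sets $P(v)$, and symmetrically of all the sets $S(v)$, can be computed in $O(nd^2)$ time. We also store prefix counts of the even and of the odd elements of $K$, so that testing whether a zipper meets $K$ takes constant time.

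\subsection{Properties on Binary Constraints}

\begin{definition}
$B$ is \emph{nested} if, for every $t\le n-2$, the sets $\Gamma^+(u)$, $u\in V_t$, are totally ordered by inclusion.
\end{definition}

Such relations are also known as Ferrers relations. In~\cite{PBL}, following~\cite{VDT}, $B$ is \emph{monotonic} if, for some total order, a satisfying pair remains satisfying when its first value decreases or its second value increases. In~\cite{KNW}, $B$ is \emph{monotone} if, for some total order, a satisfying pair remains satisfying when either value increases. In the first case $\Gamma^+(u)$ shrinks as $u$ increases, and in the second case it grows. In both cases $B$ is nested.

\begin{property}\label{pty:nested}
Being nested is preserved by removing values and by reversing the sequence. If $B$ is nested, then:
\begin{enumerate}
\item The sets $\Gamma^-(w)$, $w\in V_t$, are totally ordered by inclusion.
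\item If $V_t$ is sorted by nonincreasing $|\Gamma^+|$ (the \emph{out-order}), each $\Gamma^-(w)$ with $w\in V_{t+1}$ is a prefix of $V_t$. If $V_t$ is sorted by nonincreasing $|\Gamma^-|$ (the \emph{in-order}), each $\Gamma^+(u)$ with $u\in V_{t-1}$ is a prefix of $V_t$.
\item There are vertices $f_t,g_t\in V_t$, $0\le t\le n-1$, such that $\Gamma^+(f_t)=V_{t+1}$ for $t\le n-2$ and $\Gamma^-(g_t)=V_{t-1}$ for $t\ge1$.
\end{enumerate}
\end{property}
\begin{proof}
$B$ fails to be nested exactly when there are two arcs $(u,w)$ and $(u',w')$ between the same layers such that neither $(u,w')$ nor $(u',w)$ is an arc. This pattern is symmetric under reversal, and removing vertices cannot create it. This proves the first claim and item~1. Item~2 holds because inclusion in a chain of sets is decided by cardinality. For item~3, take the first vertices of the out-order and of the in-order, and recall that every vertex lies on a full path.
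\end{proof}

\begin{notation}
$\alpha_t$ is the cost of the path $f_0,\ldots,f_t$. For $u\in V_t$, $\varphi(u)$ is the cost of the path $u,g_{t+1},\ldots,g_{n-1}$, which is $0$ when $t=n-1$. Finally, $\beta_t=\varphi(g_t)$.
\end{notation}

\subsection{Properties on the Number of $C$-stretches}

\begin{lemma}\label{lem:dense}
If $B$ is nested, all the sets $P(v)$ and $S(v)$, and all the nonempty sets $M(u,v)$, are dense.
\end{lemma}
\begin{proof}
Let $\pi$ and $\pi'$ be two paths from $V_i$ to $V_j$. Let $\rho_t$ be whichever of $\pi_t$ and $\pi'_t$ comes first in the in-order. For $t>i$, both $\pi_{t-1}$ and $\pi'_{t-1}$ are predecessors of $\rho_t$. We can thus turn $\pi$ into $\rho$ by replacing its vertices one at a time, from right to left, and every intermediate sequence is a path. The same holds for $\pi'$. Each replacement affects at most two arcs, so it changes the cost by at most $2$. An endpoint common to $\pi$ and $\pi'$ is never changed.
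\end{proof}

\begin{lemma}\label{lem:sum}
If $U$ and $Z$ are dense and mixed, then $U+Z$ is parity-convex.
\end{lemma}
\begin{proof}
After translating and possibly exchanging the sets, we have $\min U=\min Z=0$ and $a=\max U\ge b=\max Z$. The set $Z$ contains two integers $z$ and $z+1$. As $U$ is dense, $U+\{z,z+1\}=[z,a+z+1]\supseteq[b,a]$. So any $k\in[0,a+b]\setminus(U+Z)$ satisfies $0<k<b$ or $k>a$. We show that $k\notin\hull(U+Z)$.

Suppose that $0<k<b$. The sets $U$ and $k-Z$ are disjoint. By density, each of them meets every pair $\{j,j+1\}\subseteq[0,k]$, so each contains exactly one element of every such pair. Since $0\in U$ and $0\in Z$, both $U\cap[0,k]$ and $Z\cap[0,k]$ consist of the even integers of $[0,k]$. Hence $k$ is odd, and $U+Z$ has no odd element below $k$. Thus $k\notin\hull(U+Z)$.

The case $k>a$ reduces to the previous one by replacing $U$, $Z$ and $k$ with $a-U$, $b-Z$ and $a+b-k$.
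\end{proof}

Call a vertex $v$ \emph{mixed} if $P(v)$ is mixed, and \emph{pure} otherwise. The vertices of $V_0$ are pure, and every successor of a mixed vertex is mixed. A union of parity-convex sets need not be parity-convex, but the next lemma gives a case where it is.

\begin{lemma}\label{lem:key}
Let $B$ be nested, $1\le\mu\le t$, $m\in V_\mu$ and $v\in V_t$. If $M(m,v)$ is mixed, then the set
\[
U=\bigcup_{a\in\Gamma^-(m),\ a\text{ mixed}}\bigl(P(a)+M(a,v)\bigr)
\]
is parity-convex.
\end{lemma}
\begin{proof}
We may assume that $m$ has a mixed predecessor, so $\mu\ge2$. For each such predecessor $a$, the set $M(a,v)$ contains $c(a,m)+M(m,v)$ and is therefore mixed. By Lemmas~\ref{lem:dense} and~\ref{lem:sum}, every term of the union is parity-convex.

Choose $k$ with $\{k,k+1\}\subseteq M(m,v)$. The path $f_0,\ldots,f_{\mu-2},a,m$ shows that the term of $a$ contains
\[
\alpha_{\mu-2}+c(f_{\mu-2},a)+c(a,m)+\{k,k+1\}.
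\]
So every term has an element of each parity in the interval $\alpha_{\mu-2}+k+[0,3]$, which does not depend on $a$. Fix a parity. This interval has two integers of that parity, at distance $2$. In each term, the elements of that parity form a zipper containing one of these two integers. The union of these zippers is a zipper.
\end{proof}

\subsection{Feasibility}

Let $B$ be nested. The \emph{reduced cost} of an arc is $c'(u,w)=c(u,w)+\varphi(w)-\varphi(u)$. It is the difference between the costs of two paths that differ in at most one vertex, so $|c'(u,w)|\le2$. Call the arc \emph{odd} if $c'(u,w)=\pm1$.

Let $R(w)$ be the set of reduced costs of the paths that start at $w$, end in any layer, and use no odd arc. The path without arcs is allowed. This family of paths is closed under taking prefixes, and each arc contributes $-2$, $0$ or $2$. Hence $R(w)$ is a zipper containing $0$.

\begin{proposition}\label{prop:feas}
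If $B$ is nested, then
\[
T=\bigcup_{u\in V_0}\bigl(\varphi(u)+R(u)\bigr)\ \cup
\bigcup_{(u,w)\text{ odd}}\bigl(\hull(P(u))+c(u,w)+\varphi(w)+R(w)\bigr).
\]
Consequently, for every $C$, feasibility can be decided and the GAC values of $N$ can be computed in $O(nd^2)$ time.
\end{proposition}
\begin{proof}
($\subseteq$) The cost of a path from $w$ to $V_{n-1}$ is $\varphi(w)$ plus its reduced cost. So a full path without odd arcs is covered by the term of its first vertex, and any other full path is covered by the term of its last odd arc.

($\supseteq$) A path that starts at $w$ and has reduced cost $r$ can be completed along the vertices $g_t$, and it then has cost $\varphi(w)+r$. Thus $\varphi(w)+R(w)\subseteq S(w)$, which settles the first union.

Let $(u,w)$ be odd, and let $U=P(u)+c(u,w)+\varphi(w)$. By the above, $U\subseteq U+R(w)\subseteq T$. Moreover, $U-c'(u,w)=P(u)+\varphi(u)\subseteq T$. As $U$ is dense and $c'(u,w)=\pm1$, it follows that $[\min U,\max U]\subseteq T$.

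Now take $h\in\hull(U)$ and $r\in R(w)$. Let $a$ and $b$ be the least and the greatest element of $U$ with the parity of $h$. If $h+r\in[a,b]$, then $h+r\in T$. If $h+r>b$, then $h+r-b$ is even and lies between $0$ and $r$, so $h+r\in b+R(w)\subseteq T$. The case $h+r<a$ is symmetric.

The endpoints of all the sets $R(w)$ are obtained by one backward scan of the arcs. The formula then expresses $T$ as a union of $O(nd^2)$ zippers in $[0,n-1]$. With one difference array per parity, this union takes $O(nd^2)$ time. It remains to intersect $T$ with $K$.
\end{proof}

\subsection{Necessary and Sufficient Filtering Condition}\label{sec:condition}

Let $B$ be nested. If $P(v)$ and $S(v)$ are both mixed, their hulls decide whether $v$ is GAC, by Lemma~\ref{lem:sum}. Otherwise one of them is a zipper, and the holes of the other one matter. Up to reversing the sequence, we thus need an exact description of $P(v)$.

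The \emph{date} of a path starting in $V_0$ is one plus the index of the layer of its first mixed vertex, or $\infty$ if it has none. So the date of a path $\pi$ to $V_t$ is at most $\mu$, where $1\le\mu\le t$, if and only if $\pi_{\mu-1}$ is mixed.

\begin{notation}
For $v\in V_t$ and $0\le i\le j\le t$, $P_{i,j}(v)$ is the set of costs of the paths from $V_0$ to $v$ whose date is in $(i,j]$. $E(v)$ is the set of costs of those whose date exceeds $t$.
\end{notation}

We have $P(v)=E(v)\cup P_{0,t}(v)$, and $E(v)=\{0\}$ on $V_0$. For $t\ge1$, the definitions give
\begin{align}
E(v)&=\bigcup_{u\in\Gamma^-(v),\ u\text{ pure}}\bigl(P(u)+c(u,v)\bigr),\label{eq:E}\\
P_{t-1,t}(v)&=\bigcup_{u\in\Gamma^-(v),\ u\text{ mixed}}\bigl(E(u)+c(u,v)\bigr),\label{eq:new}\\
P_{i,\mu}(v)&=\bigcup_{m\in V_\mu}\bigl(P_{i,\mu}(m)+M(m,v)\bigr)\qquad(i\le\mu\le t).\label{eq:cut}
\end{align}

We group the dates as in a Fenwick tree~\cite{Fenwick}. For $\mu\ge1$, let $\lambda(\mu)$ be the largest power of two that divides $\mu$, and let
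\[
\mathcal F(t)=\{\mu\ge1:\ \mu\le t<\mu+\lambda(\mu)\}.
\]
These are the positive integers obtained from $t$ by clearing zero or more of its lowest one bits. The intervals $(\mu-\lambda(\mu),\mu]$, $\mu\in\mathcal F(t)$, partition $(0,t]$.

\begin{definition}\label{def:sets}
The following objects are defined by induction on $\mu\in[1,n-1]$. Let $L=\lambda(\mu)$, and let $m_1,\ldots,m_r$ be the vertices of $V_\mu$ in the in-order. For $m\in V_\mu$,
\begin{equation}\label{eq:Y}
Y(m)=P_{\mu-1,\mu}(m)\cup\bigcup_{\ell}Q_{\mu-\ell}(m),
\end{equation}
where $\ell$ ranges over the powers of two with $1\le\ell<L$. For $v\in V_t$ with $\mu\le t\le\min(\mu+L,n-1)$, let $\theta_\mu(v)$ be the least $j$ such that $M(m_j,v)$ is mixed, or $r+1$ if there is none, and let
\begin{align*}
W_\mu(v)&=\hull\Bigl(\,\bigcup_{j\ge\theta_\mu(v)}\bigl(Y(m_j)+M(m_j,v)\bigr)\Bigr),\\
Q_\mu(v)&=W_\mu(v)\cup\bigcup_{j<\theta_\mu(v)}\bigl(Y(m_j)+M(m_j,v)\bigr).
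\end{align*}
\end{definition}

In~\eqref{eq:Y} we have $\mu-\ell\ge1$ and $\lambda(\mu-\ell)=\ell$, so $Q_{\mu-\ell}(m)$ is already defined. For $j<\theta_\mu(v)$, the set $M(m_j,v)$ is empty or a zipper, by Lemma~\ref{lem:dense}. All the other terms are replaced by a single hull. The next proposition shows that this creates no false cost.

\begin{proposition}\label{prop:condition}
If $B$ is nested, then for every $v\in V_t$,
\[
P(v)=E(v)\cup\bigcup_{\mu\in\mathcal F(t)}Q_\mu(v).
\]
Hence $v$ is GAC if and only if $K$ meets one of the following sets:
\begin{enumerate}
\item[(a)] $E(v)+S(v)$;
\item[(b)] $W_\mu(v)+S(v)$, where $\mu\in\mathcal F(t)$;
\item[(c)] $Y(m_j)+M(m_j,v)+S(v)$, where $\mu\in\mathcal F(t)$, $m_j\in V_\mu$ and $j<\theta_\mu(v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
With the notation of Definition~\ref{def:sets}, we prove by induction on $\mu$ that
\begin{align}
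P_{\mu-L,\mu}(m)&\subseteq Y(m)\subseteq P_{0,\mu}(m),\label{eq:invY}\\
P_{\mu-L,\mu}(v)&\subseteq Q_\mu(v)\subseteq P_{0,\mu}(v).\label{eq:invQ}
\end{align}
The interval $(\mu-L,\mu]$ is partitioned by $(\mu-1,\mu]$ and the intervals $(\mu-2\ell,\mu-\ell]$, with $\ell$ as in~\eqref{eq:Y}. So~\eqref{eq:invY} follows from~\eqref{eq:invQ} for the indices $\mu-\ell$. When $L=1$, and in particular when $\mu=1$, no hypothesis is needed.

By~\eqref{eq:cut} and~\eqref{eq:invY}, the union of the sets $Y(m_j)+M(m_j,v)$ over all $j$ lies between $P_{\mu-L,\mu}(v)$ and $P_{0,\mu}(v)$. To obtain~\eqref{eq:invQ}, it only remains to prove that $W_\mu(v)\subseteq P_{0,\mu}(v)$.

Let $\theta=\theta_\mu(v)$. If $\theta=r+1$, then $W_\mu(v)$ is empty. Otherwise, let $U$ be the set of Lemma~\ref{lem:key} for $m_\theta$ and $v$. Its elements are costs of paths through a mixed vertex of $V_{\mu-1}$, so $U\subseteq P_{0,\mu}(v)$. Let $j\ge\theta$. By~\eqref{eq:invY}, every element of $Y(m_j)+M(m_j,v)$ is the cost of a path from $V_0$ to $v$ through a mixed vertex of $\Gamma^-(m_j)$. The in-order ensures that $\Gamma^-(m_j)\subseteq\Gamma^-(m_\theta)$, so this element belongs to $U$. Therefore $W_\mu(v)\subseteq\hull(U)=U$, and the induction is complete.

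The union of~\eqref{eq:invQ} over $\mu\in\mathcal F(t)$ gives $\bigcup_{\mu\in\mathcal F(t)} Q_\mu(v)=P_{0,t}(v)$, which proves the proposition.
\end{proof}

\section{GAC Filtering Algorithms}\label{sec:algos}

\subsection{The Case of a Nested Constraint $B$}

The algorithm evaluates the condition of Proposition~\ref{prop:condition}. It has four phases.
\begin{enumerate}
\item Remove the vertices that lie on no full path. Compute the two orders of each layer, the numbers $\alpha_t$ and $\beta_t$, the hulls of $P(v)$ and $S(v)$, and the sets $E(v)$ and $T$. Decide the vertices for which $P(v)$ and $S(v)$ are both mixed.
\item For all vertices $y$ and $v$ that are two layers apart, find the parities present in $M(y,v)$.
\item For $\mu=1,\ldots,n-1$, build the sets $Y(m)$, $m\in V_\mu$, and sweep the layers from $\mu$ to $\min(\mu+\lambda(\mu),n-1)$ to compute $\theta_\mu$ and $W_\mu$. Apply tests (a)--(c) to the vertices for which $S(v)$ is a zipper.
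\item Repeat on the reversed sequence, to decide the vertices for which $P(v)$ is a zipper. Then remove all the values of $X$ and $N$ that are not GAC.
\end{enumerate}
We start with Phase~2 and the sweeps. We then explain how the sets $Y(m)$ are stored and queried.

\begin{lemma}\label{lem:parities}
If $B$ is nested, Phase~2 takes $O(nd^2\log d)$ time.
\end{lemma}
\begin{proof}
Let $y\in V_{t-2}$, $v\in V_t$ and $\Delta=\Gamma^+(y)\cap\Gamma^-(v)$. The set $M(y,v)$ has no odd element if and only if $c(y,u)=c(u,v)$ for all $u\in\Delta$. It has no even element if and only if $c(y,u)=1-c(u,v)$ for all $u\in\Delta$.

Build a balanced binary tree whose leaves are the vertices of $V_{t-1}$ in the in-order, and call the set of leaves below a node a \emph{block}. List each block in the out-order. By Property~\ref{pty:nested}, $\Gamma^+(y)$ is a union of $O(\log d)$ blocks, and $\Gamma^-(v)$ intersects each block in a prefix of its list.

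For each block, insert into one binary trie the words $(c(y,u))_u$ for all $y$, and the words $(c(u,v))_u$ and $(1-c(u,v))_u$ for all $v$, where $u$ runs through the list. Record the trie node reached by each prefix of each word. Record also, for each $v$, the length of the prefix given by $\Gamma^-(v)$. A block of size $s$ takes $O(ds)$ time, so all the blocks take $O(d^2\log d)$ time.

Two prefixes are equal if and only if they reach the same node. Both conditions can thus be tested in $O(\log d)$ time per pair $(y,v)$. Summing over $t$ gives the bound.
\end{proof}

The \emph{status} of a set $M(m,v)$ says whether it is empty, mixed or a zipper, and gives its endpoints in the last case. The extreme elements of a mixed set $M(m,v)$ are never computed.

\begin{lemma}\label{lem:sweep}
Let $B$ be nested. Suppose that Phase~2 is done and that the hulls of the sets $Y(m)$, $m\in V_\mu$, are known. Then the statuses of the sets $M(m,v)$, the index $\theta_\mu(v)$ and the set $W_\mu(v)$ can be computed in $O(d^2)$ time per layer of the sweep from $\mu$.
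\end{lemma}
\begin{proof}
The statuses are immediate for $v\in V_\mu\cup V_{\mu+1}$. Let $t\ge\mu+2$ and fix $m$. We treat all $v\in V_t$ in $O(d)$ time. Let $y$ be the first vertex of $V_{t-2}$, in the out-order, that is reachable from $m$. The vertices of $V_{t-1}$ reachable from $m$ are then exactly those of $\Gamma^+(y)$.

Each $\Gamma^-(v)$ is a prefix of $V_{t-1}$ in the out-order. One scan of this layer thus tells, for every $v$, whether some $M(m,u)$ with $u\in\Gamma^-(v)$ is mixed, and whether all these sets are empty. In these two cases $M(m,v)$ is respectively mixed and empty. In the remaining case, the same scan gives the minimum $a$ and the maximum $b$ of $\bigcup_{u\in\Gamma^-(v)}M(m,u)$.

Consider this remaining case. The set $\Gamma^+(y)\cap\Gamma^-(v)$ is nonempty. For each of its vertices $u$, the set $M(m,u)$ is a zipper that contains $M(m,y)+c(y,u)$. So $M(m,y)$ is a zipper, of which we know an element $k$, and all the elements of $M(m,u)$ have the parity of $k+c(y,u)$. It follows that $M(m,v)$ and $k+M(y,v)$ contain the same parities, and Phase~2 provides them. If both parities occur, $M(m,v)$ is mixed. Otherwise it is a zipper of known parity. Its minimum is in $\{a,a+1\}$ and its maximum is in $\{b,b+1\}$, so the parity determines both.

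The statuses give $\theta_\mu(v)$ in $O(d)$ time per vertex. We have $W_\mu(v)=\emptyset$ for $v\in V_\mu$. Let $t>\mu$. For $u\in V_{t-1}$ and $1\le j\le\theta_\mu(u)$, let
\[
H(u,j)=\hull\Bigl(\,\bigcup_{i\ge j}\bigl(Y(m_i)+M(m_i,u)\bigr)\Bigr).
\]
Then $H(u,\theta_\mu(u))=W_\mu(u)$. For $j<\theta_\mu(u)$, the set $M(m_j,u)$ is empty or a known zipper, so $H(u,j)$ follows from $H(u,j+1)$ in constant time. If $(u,v)$ is an arc and $M(m_j,u)$ is mixed, then $M(m_j,v)$ is mixed. Hence $\theta_\mu(v)\le\theta_\mu(u)$, and
\[
W_\mu(v)=\hull\Bigl(\,\bigcup_{u\in\Gamma^-(v)}\bigl(H(u,\theta_\mu(v))+c(u,v)\bigr)\Bigr)
\]
can be evaluated in $O(d)$ time.
\end{proof}

A set $Y(m)$ may span a range much longer than $\lambda(\mu)$. We now show that it is irregular only in a window of length $O(\lambda(\mu))$.

\begin{definition}
A finite set is \emph{anchored} in an interval $I$ if it is a union, possibly empty, of zippers that all meet $I$.
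\end{definition}

Let $U$ be anchored in $I$. Then $\hull(U)$ is anchored in $I$. Moreover, $U$ and $\hull(U)$ coincide outside $I$, because each extreme element of either parity is joined to $I$ by a zipper within $U$. We \emph{represent} $U$ by its hull and by the bit array of $U\cap I$, with prefix counts for each parity. This representation has three properties.
\begin{itemize}
\item It tells in constant time whether $U$ meets a given zipper.
\item It can be built in $O(q+|I|)$ time, using difference arrays, from $q$ zippers that meet $I$ and whose union is $U$.
\item It yields the maximal zippers of $U$ in $O(|I|)$ time. They are disjoint and all meet $I$, so there are at most $|I|$ of them.
\end{itemize}

\begin{lemma}\label{lem:anchor}
Let $B$ be nested. Each set $E(v)$ can be computed in $O(d)$ time as a union of at most five zippers. For $m\in V_\mu$ and $L=\lambda(\mu)$, the set $Y(m)$ is anchored in
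\[
I_\mu=\alpha_\mu+[-L-2,L+2].
\]
Once the indices smaller than $\mu$ have been processed, its representation can be built in $O(dL)$ time.
\end{lemma}
\begin{proof}
For $i\le j$ we have $\alpha_j-\alpha_i\in[0,j-i]$. This gives the following rule. If a zipper meets $\alpha_i+[-e,e]$, then its sum with a zipper contained in $[0,j-i]$ is a zipper that meets $\alpha_j+[-e',e']$, where $e'=e+j-i$.

For $u\in V_t$, the set $P(u)$ meets $\alpha_t+[-1,1]$. This is clear for $t=0$, and otherwise it follows from the path $f_0,\ldots,f_{t-1},u$. If $u$ is pure, $P(u)$ is a known zipper. By the rule, for $v\in V_t$ with $t\ge1$, formula~\eqref{eq:E} lists at most $d$ zippers that meet $\alpha_t+[-2,2]$. This proves the claim on $E(v)$.

We treat $Y(m)$ by induction on $\mu$. By~\eqref{eq:new} and the rule, $P_{\mu-1,\mu}(m)$ is a union of at most $5d$ known zippers that meet $\alpha_\mu+[-3,3]\subseteq I_\mu$.

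Consider next a term $Q_\nu(m)$ of~\eqref{eq:Y}, where $\nu=\mu-\ell$. For $m'\in V_\nu$, the set $Y(m')$ is a union of $O(\ell)$ known zippers that meet $\alpha_\nu+[-\ell-2,\ell+2]$. Also, $M(m',m)\subseteq[0,\ell]$ and $2\ell+2\le L+2$. Applying the rule to each element of $M(m',m)$ shows that $Y(m')+M(m',m)$ is anchored in $I_\mu$. Hence $W_\nu(m)$ consists of at most two known zippers that meet $I_\mu$. In each of the other nonempty terms of $Q_\nu(m)$, the set $M(m',m)$ is a known zipper, so the term is a union of $O(\ell)$ known zippers that meet $I_\mu$.

Altogether we have listed $O(d+\sum_\ell d\ell)=O(dL)$ zippers that meet $I_\mu$ and whose union is $Y(m)$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $B$ be nested, $m\in V_\mu$ and $L=\lambda(\mu)$. Given the representation of $Y(m)$, and after $O(L\log(2L))$ preprocessing time, each test (c) that involves $m$ and a zipper $S(v)$ takes constant time.
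\end{lemma}
\begin{proof}
Write $Y=Y(m)$, $I=I_\mu$ and $J=\beta_\mu+[-L,L]$. Let $v\in V_t$ with $\mu\le t<\mu+L$. We may assume that $M(m,v)$ is nonempty, so that $Z=M(m,v)+S(v)$ is a known zipper. The element $\varphi(v)$ of $S(v)$ is within $1$ of $\beta_t$. Moreover, $\beta_\mu-\beta_t\in[0,t-\mu]$ and $M(m,v)\subseteq[0,t-\mu]$. Thus $Z$ meets $J$, and $Y+Z$ is anchored in $I+J$.

Outside $I+J$, the set $Y+Z$ coincides with its hull. Whether it meets $K$ there is decided by at most four zipper tests.

It remains to treat $K'=K\cap(I+J)$. The set $Y+Z$ meets $K'$ if and only if $Z$ meets $K'-Y$. The set $K'-Y$ does not depend on $v$, and it is anchored in the interval $J'=(I+J)-I$, of length $O(L)$. Its hull follows from those of $K'$ and $Y$. Its intersection with $J'$ depends only on $K'$ and on the elements of $Y$ in $(I+J)-J'$, which is again an interval of length $O(L)$. One Boolean convolution of length $O(L)$ therefore yields the representation of $K'-Y$. This representation answers the test for each $Z$ in constant time.
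\end{proof}

\begin{theorem}\label{thm:nested}
If $B$ is nested, then for every $C$ and every domain of $N$, GAC can be enforced on \seqbin$(N,X,C,B)$ deterministically in $O(nd^2\log(nd)+nd\log^2n)$ time.
\end{theorem}
\begin{proof}
The values of $N$ are decided by Proposition~\ref{prop:feas}. If $P(v)$ and $S(v)$ are both mixed, then $P(v)+S(v)$ equals its hull by Lemmas~\ref{lem:dense} and~\ref{lem:sum}, and two zipper tests decide $v$. Otherwise $S(v)$ or $P(v)$ is a zipper, and $v$ is decided by Proposition~\ref{prop:condition}, applied to the sequence or to its reverse.

Phase~1 takes $O(nd^2)$ time, and Phase~2 takes $O(nd^2\log d)$ time. When $S(v)$ is a zipper, each test (a) or (b) involves a constant number of zippers. An index $\mu$ gives rise to $O(d^2\lambda(\mu))$ tests. By Lemmas~\ref{lem:sweep}, \ref{lem:anchor} and~\ref{lem:test}, Phase~3 thus spends
\[
O\bigl(d^2\lambda(\mu)+d\lambda(\mu)\log n\bigr)
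\]
time on $\mu$. Each power of two $L<n$ equals $\lambda(\mu)$ for at most $n/L$ indices $\mu<n$. Hence $\sum_{\mu<n}\lambda(\mu)=O(n\log n)$, and the bound follows.
\end{proof}

\subsection{The Case of an Arbitrary Constraint $B$}

For an arbitrary $B$, the sets of costs need not be dense. We use instead two passes over a balanced tree, as in the convolution tree of Tarlow \emph{et al.}~\cite{Tarlow}, with a matrix of sets at each node.

\begin{theorem}\label{thm:general}
Fix $\varepsilon>0$. For all binary constraints $B$ and $C$ and every domain of $N$, GAC can be enforced on \seqbin$(N,X,C,B)$ deterministically in $O(nd^2\min(n,d)^{\omega-2+\varepsilon}\log^{O(1)}n)$ time.
\end{theorem}
\begin{proof}
Suppose first that $n\ge d$. Define the product of two matrices of sets by using $\cup$ as addition and $+$ as multiplication. For matrices of order at most $d$ whose entries are subsets of $[0,L]$, $1\le L\le n$, this product takes $O(Ld^{\omega+\varepsilon}\log^{O(1)}n)$ time. Indeed, take the least $b$ with $2^b>d(L+1)$, encode a set $U$ as $\sum_{k\in U}2^{bk}$, and multiply the two integer matrices. No carry occurs between the digits of the result in base $2^b$, so its nonzero digits give the product.

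Split $[0,n-1]$ recursively: an interval $[i,j]$ with $j-i\ge2$ has children $[i,h]$ and $[h,j]$, where $h=\lfloor(i+j)/2\rfloor$. The upward pass computes $M(u,w)$ for all $u\in V_i$ and $w\in V_j$, with one product per internal node. The union of the entries at the root is $T$, which filters $N$.

The downward pass computes, for the same pairs, the sets
\[
A(u,w)=\{k\in[0,j-i]:\ P(u)+k+S(w)\text{ meets }K\}.
\]
At the root, $A(u,w)=K$. For $m\in V_h$, we have $S(m)=\bigcup_{w\in V_j}(M(m,w)+S(w))$ and $P(m)=\bigcup_{u\in V_i}(P(u)+M(u,m))$. Since $[0,h-i]+[0,j-h]=[0,j-i]$, it follows that
\begin{align*}
A(u,m)&=[0,h-i]\cap\bigcup_{w\in V_j}\bigl(A(u,w)-M(m,w)\bigr),\\
A(m,w)&=[0,j-h]\cap\bigcup_{u\in V_i}\bigl(A(u,w)-M(u,m)\bigr).
\end{align*}
After a transposition and a translation of the negated sets, each line is one product with $L=j-i$. At a leaf, an arc $(u,w)$ belongs to a solution if and only if $c(u,w)\in A(u,w)$. A vertex is GAC if and only if it is incident to such an arc. The lengths $j-i$ sum to $O(n\log n)$ over the tree, which gives the bound.

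Suppose now that $n<d$. Store the sets $P(v)$, $v\in V_t$, as the columns of a Boolean matrix with rows indexed by $[0,n-1]$. To obtain the matrix of the next layer, multiply by the adjacency matrix of the arcs of cost $0$ and by that of the arcs of cost $1$, shift the second result by one row, and take the disjunction. Each product splits into $O(d^2/n^2)$ products of order $n$, so it takes $O(d^2n^{\omega-2+\varepsilon})$ time. The sets $(K-S(v))\cap[0,n-1]$ are computed backwards in the same way, starting from $K$ on the last layer. A vertex $v$ is GAC if and only if its two sets meet, and $T=\bigcup_{v\in V_{n-1}}P(v)$.
\end{proof}

\subsection{Limits to Further Improvements}

If the domains may be disjoint and $C$ is accessed only by evaluating pairs, Theorem~\ref{thm:nested} is optimal up to logarithmic factors. To see this, let $B$ and $C$ hold on all pairs and let $K=\{1\}$. This instance has no solution, but it gains one if any single pair is made to violate $C$. A deterministic algorithm must therefore evaluate all $(n-1)d^2$ pairs.

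The next proposition shows that an $O(nd^2)$ bound in Theorem~\ref{thm:nested} would give Boolean convolution in linear time. Its proof also shows that the holes of $P(v)$ can follow an arbitrary pattern.

\begin{proposition}\label{prop:conv}
There are fixed constraints $B$ and $C$ on five values, with $B$ monotonic in the sense of~\cite{PBL}, such that computing $F+G$ for $F,G\subseteq[0,r-1]$ reduces in $O(r)$ time to enforcing GAC on an instance with $n=6r+2$ and $d=3$.
\end{proposition}
\begin{proof}
The values are $0,\ldots,4$. Let $v\,B\,w$ hold if $v\le1$, or $v=2\le w$, or $w=4$. This constraint is monotonic for the natural order. Let $c(v,w)=1$ if $v,w\in\{0,1\}$, or $(v,w)=(1,2)$, or $w=4$. All other costs are $0$.

For $0\le t<2r$, let $b_t=1$ if $t=2f+1$ with $f\notin F$, and $b_t=0$ otherwise. Take $D(x_0)=\{b_0\}$, $D(x_t)=\{b_t,2\}$ for $0<t<2r$, $D(x_{2r})=\{2\}$, and $D(x_t)=\{2,3,4\}$ for $t>2r$. Let $K=\{4r-2g+1:g\in G\}$.

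A path whose last value in $\{0,1\}$ is in layer $t$ reaches layer $2r$ with cost $t+b_t$. So the odd costs at layer $2r$ are exactly the numbers $2f+1$, $f\in F$. For $s\in[0,2r-2]$, let $v$ be the value $3$ of $x_{2r+1+2s}$. The only path from layer $2r$ to $v$ has cost $0$, and $S(v)=\{4r-2s\}$. Hence $v$ is GAC if and only if $2f+1+4r-2s=4r-2g+1$ for some $f\in F$ and $g\in G$, that is, if and only if $s\in F+G$.
\end{proof}

For an arbitrary $B$, the obstacle is triangle detection. As in a reduction of Potechin and Shallit~\cite{PS}, the count is used to remember the first vertex of a walk.

\begin{proposition}\label{prop:triangle}
Deciding whether one of $s$ simple graphs on $r$ vertices contains a triangle reduces, in $O((r+s)r^2)$ time, to the feasibility of an instance of \seqbin{} with $n=2r+4s+1$, $d\le3r$, pairwise disjoint domains in $X$, and $|D(N)|=1$.
\end{proposition}
\begin{proof}
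With disjoint domains, every layered graph with costs in $\{0,1\}$ is the graph of an instance. Let the given graphs be $G_0,\ldots,G_{s-1}$, on the vertex set $[0,r-1]$. For each $a\in[0,r-1]$, create two new paths. The \emph{entry path} of $a$ runs from layer $0$ to layer $r+4s$, and its first $a$ arcs have cost $1$. The \emph{exit path} of $a$ runs from layer $r$ to layer $2r+4s$, and its last $r-a$ arcs have cost $1$. All other arcs have cost $0$.

For each $z\in[0,s-1]$, add a copy of $[0,r-1]$ to each of the layers $r+4z+1$, $r+4z+2$ and $r+4z+3$. Join the entry path of $a$, in layer $r+4z$, to the vertex $a$ of the first copy. Following the edges of $G_z$, join the first copy to the second, the second to the third, and the third to the exit paths in layer $r+4z+4$.

The full paths correspond to the walks of three edges in one of the graphs. A walk from $a$ to $a'$ gives the cost $r+a-a'$. With $K=\{r\}$, the solutions are thus the closed walks of three edges, which are the triangles.
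\end{proof}

Take $s=r$. An $O(nd^{\gamma}\log^{O(1)}n)$ algorithm for all $B$ and $C$, with $2\le\gamma<\omega$, would then look for a triangle in $r$ unrelated graphs polynomially faster than by one matrix product per graph. Propositions~\ref{prop:conv} and~\ref{prop:triangle} are reductions, and they give no unconditional lower bound.

\section{Related Work}\label{sec:related}

The algorithm of Petit, Beldiceanu and Lorca~\cite{PBL} keeps the minimum and the maximum of $P(v)$ and $S(v)$. Counting-continuity was added in the revised edition of their paper to make these bounds sufficient. Proposition~\ref{prop:feas} decides feasibility without this condition, within the same $O(nd^2)$ time, and Theorem~\ref{thm:nested} enforces GAC without it, at the price of logarithmic factors.

The closest work is that of Katsirelos, Narodytska and Walsh~\cite{KNW}. The layered graph, the zippers and the prefix counts by parity are theirs. For $B$ monotone in their sense, they prove that each set of costs is a zipper, or an interval with a short zipper at each end, and they compute sums of such sets in constant time. Lemma~\ref{lem:sum} plays the corresponding role for dense mixed sets. The instance of Proposition~\ref{prop:conv} shows that their description does not extend to the monotonic constraints of~\cite{PBL}. On the classes that they cover, the algorithms of~\cite{PBL,KNW} remain faster than ours, especially the $O(nd)$ versions for \textsc{Change}, \textsc{Smooth} and \textsc{Increasing\_Nvalue}.

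For general instances, an encoding by \textsc{Regular}~\cite{Pesant} with the count in the state, or the dynamic program of~\cite{KNW}, takes time quadratic in $n$. Beldiceanu \emph{et al.}~\cite{BFPV} study counter automata. They enforce GAC when the count is bounded on one side, and their propagator for an exact count is incomplete. The two-pass scheme of Theorem~\ref{thm:general} is used by Tarlow \emph{et al.}~\cite{Tarlow} to compute marginals under cardinality potentials. Our proof adapts it to a chain of binary constraints by means of standard polynomial matrix multiplication.

\section{Conclusion}\label{sec:conclusion}

GAC can be enforced on every instance of \seqbin{} in time near-linear in $n$ and polynomial in $d$. When $B$ is nested, and in particular when it is monotonic, the $O(nd^2)$ bound holds up to logarithmic factors with no condition on $C$. We leave two questions open. Can the bound for a nested $B$ be lowered to $O(nd^2+nd\log^{O(1)}n)$? Can the dependence on $d$ for an arbitrary $B$ be improved when all the domains lie in one set of $d$ values, a case that Proposition~\ref{prop:triangle} does not cover?

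\end{document}
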